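\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\set}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cut}{\mathrm{cut}}

\title{A short proof of graph reducibility for hypergraph cuts\\
with edge-dependent vertex weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Zhu and Segarra on hypergraphs with
edge-dependent vertex weights (EDVWs): a splitting penalty that is a concave
function of the weight on one side of the split can be represented exactly by
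a graph. We write each chord of the concave function as a linear form in the
weights of the two sides. Differences of consecutive coefficients serve as
edge weights, and the minimum cut is then a telescoping sum. The symmetric
reduction, previously proved by a separate calculation, follows by adding this
sum to its mirror image. The proof is self-contained and gives both gadget
bounds of the theorem. In addition, we show that merging neighboring gadgets
halves both bounds, which is optimal for every strictly concave function.
\end{abstract}

\section{Introduction}\label{s:intro}

A minimum $s$-$t$ cut of a \emph{graph} is a cheapest way of separating two
given vertices, and one maximum flow computation finds it. In a
\emph{hypergraph}, a hyperedge can be divided in many ways, and a splitting
function specifies the price of each. Flow algorithms remain available if every
hyperedge can be replaced by a graph, called a gadget, that charges the same
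prices. \citet{lawler} found a gadget for the all-or-nothing penalty, and
\citet{vbk22} found gadgets for all submodular penalties that depend only on
the number of vertices on each side.

Edge-dependent vertex weights (EDVWs) allow some members of a hyperedge to
count for more than others \citep{chitra}. \citet{zs} considered penalties that
are concave functions of the total weight on one side. Their main result
(Theorem~3.4 there) represents every such penalty by a combination of
asymmetric gadgets, at most one for each nontrivial subset weight. For a
symmetric function, it gives a second representation by about half as many
symmetric gadgets. For each representation, their proof sets up a linear
system, exhibits the inverse of its matrix, and checks the signs of the
solution.

\medskip\noindent\textbf{Contributions}\quad
We prove the whole theorem with one telescoping sum and one expansion of a sum
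of two minima. Concavity is used once, to compare adjacent chords. The
underlying decomposition of a concave function is known (see
Section~\ref{ss:related}), and the graphs we obtain are those of Zhu and
Segarra. Our contribution is the proof. The gadget parameters are read directly
from the chords, and the symmetric case needs no analysis of its own.

\medskip\noindent\textbf{Paper outline}\quad
Section~\ref{s:prep} fixes notation and describes the closest earlier
arguments. Section~\ref{s:main} introduces the two gadgets
(Section~\ref{ss:gadgets}), proves the theorem (Section~\ref{ss:proof}), and
sharpens its bounds (Section~\ref{ss:sparse}). Section~\ref{s:example} works
through an example, and Section~\ref{s:end} concludes.

\section{Preliminaries and related work}\label{s:prep}

\subsection{Graph and hypergraph cuts}

For a directed graph $\G$ with non-negative edge weights, $\cut_\G(\T)$ denotes
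the total weight of the edges that leave the vertex set $\T$. In a hypergraph
$(\V,\E)$, each hyperedge $e$ carries a \emph{splitting function}
$w_e:2^e\to\R_{\ge0}$ with $w_e(\emptyset)=w_e(e)=0$. The cut defined by
$\set\subseteq\V$ has weight $\sum_{e\in\E}w_e(\set\cap e)$.

\subsection{Graph reducibility}

\begin{definition}[Gadget; \citealp{vbk22}]
A gadget for $e$ is a directed graph $\G_e$ with non-negative edge weights
whose vertices are those of $e$ and finitely many auxiliary ones. Its splitting
function is
\[
\hat w_e(\set)=\min_{\T:\ \T\cap e=\set}\cut_{\G_e}(\T),
\qquad \set\subseteq e.
\]
A splitting function that arises in this way is called graph reducible.
\end{definition}

A \emph{combination} of gadgets is their union, with the auxiliary vertices of
different gadgets kept distinct. These vertices can be placed independently,
so the splitting function of a combination is the sum of those of its members.
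For the same reason, a hypergraph can be reduced one hyperedge at a time.

\subsection{Decompositions of concave functions}\label{ss:related}

Building a concave function from functions with a single corner is a classical
idea. \citet{kohli} used it for graph cuts. \citet[Lemma~2 and
Appendix~C]{stobbe} gave an integral formula for smooth functions and a finite
formula for functions of cardinality. In min-plus algebra, the same idea is the
factorization of a one-variable polynomial into linear factors \citep{cgm}, and
our identity~\eqref{e:telescope} can be read as a homogeneous form of that
factorization.

Two earlier arguments could be adapted to avoid the matrices of \citet{zs}.

\emph{Piecewise linear functions.}
\citet[Lemma~1]{vbk21} convert a concave piecewise linear function into
asymmetric gadgets, with coefficients proportional to the drops in slope.
\citet[Lemma~3.2]{bkv} prove a separate lemma for symmetric gadgets, which
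concerns non-decreasing, eventually constant functions. To take this route, one
interpolates the penalties, checks the hypotheses for the interpolants, and
proves both lemmas.

\emph{Removing corners.}
\citet[Proposition~1]{foldes} decompose a concave sequence on an evenly spaced
grid by induction. They subtract a multiple of a tent-shaped sequence that
removes one corner and preserves the others. Their argument is short and
extends to uneven grids, but it does not treat the symmetric gadgets.

The proof below needs neither the two lemmas nor the induction, and it relies
on none of the results just cited.

\section{Hypergraph-to-graph reductions with EDVWs}\label{s:main}

\subsection{EDVWs-based splitting functions and gadgets}\label{ss:gadgets}

Fix a hyperedge $e$ with EDVWs $\gamma_e(v)>0$ for $v\in e$. Write
$\gamma_e(\set)=\sum_{v\in\set}\gamma_e(v)$ and $\Gamma=\gamma_e(e)$. The two
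sides of a split have weights
\[
x=\gamma_e(\set),\qquad y=\gamma_e(e\setminus\set)=\Gamma-x.
\]
We keep the notation $y=\Gamma-x$ when $x$ is any point of $[0,\Gamma]$.

\begin{definition}[EDVWs-based splitting function; \citealp{zs}]
A splitting function is EDVWs-based if $w_e(\set)=g_e(\gamma_e(\set))$ for a
function $g_e:[0,\Gamma]\to\R_{\ge0}$ with $g_e(0)=g_e(\Gamma)=0$. We call
$g_e$ symmetric if $g_e(x)=g_e(\Gamma-x)$ for all $x$.
\end{definition}

We use the two gadgets of \citet{zs}. Their combinations allow each gadget to
be scaled, and we absorb the scaling factor into the parameters $a,b\ge0$. A
gadget with a zero parameter contributes nothing and can be discarded.

\emph{Asymmetric EDVWs-based gadget $A(a,b)$.}
There is one auxiliary vertex $u$. Each $v\in e$ has an edge $v\to u$ of weight
$a\gamma_e(v)$ and an edge $u\to v$ of weight $b\gamma_e(v)$. The cut costs
$ax$ if $u\notin\T$ and $by$ if $u\in\T$. Hence the splitting function is
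$\min\{ax,by\}$.

\emph{Symmetric EDVWs-based gadget $B(a,b)$.}
There are two auxiliary vertices, joined by an edge $u'\to u''$ of weight $b$.
Each $v\in e$ has edges $v\to u'$ and $u''\to v$, both of weight
$a\gamma_e(v)$. The cut costs $ax$, $ay$, $b$ or $ax+ay$ according as $\T$
contains neither auxiliary vertex, both, only $u'$, or only $u''$. Hence the
splitting function is $\min\{ax,ay,b\}$.

\subsection{Graph reducibility for concave functions}\label{ss:proof}

The number of gadgets is measured by the sets
\[
\Q_a=\{\gamma_e(\set):\emptyset\ne\set\ne e,\ \set\subseteq e\},
\qquad
\Q_s=\{q\in\Q_a:q\le\Gamma/2\}.
\]

\begin{theorem}[\citealp{zs}]\label{thm:main}
Every EDVWs-based splitting function $w_e$ with concave $g_e$ is graph
reducible. More precisely:
\begin{enumerate}
\item[(i)] $w_e$ is the splitting function of a combination of at most $|\Q_a|$
asymmetric EDVWs-based gadgets.
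\item[(ii)] If $g_e$ is also symmetric, $w_e$ is the splitting function of a
combination of at most $|\Q_s|$ symmetric EDVWs-based gadgets.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0=q_0<q_1<\dots<q_{r+1}=\Gamma$ be the values of $\gamma_e(\set)$, so
that $r=|\Q_a|$. For $0\le i\le r$, write the line that agrees with $g_e$ at
$q_i$ and $q_{i+1}$ as
\[
\ell_i(x)=\alpha_ix+\beta_iy .
\]
Since $g_e(0)=g_e(\Gamma)=0$, we have $\beta_0=\alpha_r=0$. For $1\le i\le r$,
put
\[
a_i=\alpha_{i-1}-\alpha_i,\qquad b_i=\beta_i-\beta_{i-1}.
\]
The difference $\ell_{i-1}(x)-\ell_i(x)=a_ix-b_iy$ vanishes at $q_i$, and its
slope is non-negative by concavity at the three points
$q_{i-1}<q_i<q_{i+1}$. Therefore
\begin{equation}\label{e:sign}
a_ix\le b_iy\ \text{ for }x\le q_i,
\qquad
a_ix\ge b_iy\ \text{ for }x\ge q_i .
\end{equation}
Taking $x=0$ and $x=\Gamma$ shows that $b_i\ge0$ and $a_i\ge0$. Taking
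$x\in\{q_k,q_{k+1}\}$, where $0\le k\le r$, gives
\begin{equation}\label{e:telescope}
\sum_{i=1}^r\min\{a_ix,b_iy\}
=\sum_{i>k}a_ix+\sum_{i\le k}b_iy
=\alpha_kx+\beta_ky
=g_e(x).
\end{equation}
Thus the gadgets $A(a_1,b_1),\dots,A(a_r,b_r)$ combine to give $w_e$.

(ii) Put $c_i=a_i+b_i$. The equality $a_iq_i=b_i(\Gamma-q_i)$ gives
$b_i\Gamma=c_iq_i$ and $a_i\Gamma=c_i(\Gamma-q_i)$. A sum of two minima is the
minimum of the four pairwise sums, so
\begin{equation}\label{e:mirror}
\min\{a_ix,b_iy\}+\min\{a_iy,b_ix\}
=\min\{c_ix,\,c_iy,\,a_i\Gamma,\,b_i\Gamma\}
=c_i\min\{x,y,p_i\},
\end{equation}
where $p_i=\min\{q_i,\Gamma-q_i\}$. Averaging~\eqref{e:telescope} over $\set$
and $e\setminus\set$, which have the same penalty, yields
\[
w_e(\set)=\sum_{i=1}^r\frac{c_i}{2}\,\min\{x,y,p_i\}.
\]
Each $p_i$ is the weight of the lighter side of a nontrivial split, so it lies
in $\Q_s$. Collecting the terms with $p_i=p$ leaves, for each $p\in\Q_s$, one
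term $d_p\min\{x,y,p\}$ with $d_p\ge0$. This is the splitting function of
$B(d_p,d_pp)$.
\end{proof}

Part~(i) has a direct meaning in the graph. If all auxiliary vertices lie
outside $\T$, the cut costs $\ell_0(x)$. Moving the $i$th one into $\T$ changes
the cost by $\ell_i(x)-\ell_{i-1}(x)$. The minimum cut makes these moves for as
long as they help, and stops at the chord that passes through $(x,g_e(x))$.

\subsection{Sparsifying the exact reductions}\label{ss:sparse}

For cardinality-based penalties, \citet{bkv} and \citet{vbk21} observed that
about half of the gadgets can be saved without any error.
\citet[Section~3.4]{zs} adapted the algorithm of \citet{bkv} for minimizing the
number of gadgets to EDVWs. In our construction the saving amounts to adding
the parameters of neighboring gadgets.

\begin{corollary}\label{cor:half}
The bounds in Theorem~\ref{thm:main} can be replaced by
$\lceil|\Q_a|/2\rceil$ and $\lceil|\Q_s|/2\rceil$. If $g_e$ is strictly
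concave, no combination of fewer gadgets of the respective type has splitting
function $w_e$.
\end{corollary}

\begin{proof}
Put $z=x$ in case~(i) and $z=\min\{x,y\}$ in case~(ii). The gadget belonging to
$q_i$ contributes a term of the form $\min\{az,b(\Gamma-z)\}$ or
$\min\{az,b\}$, respectively. The first entry attains the minimum when
$z\le q_i$, and the second does when $z\ge q_i$. Since $z$ is a subset weight,
it never lies strictly between $q_i$ and $q_{i+1}$. The gadgets belonging to
$q_i$ and $q_{i+1}$ thus always attain their minima at a common entry, so they
can be replaced by one gadget whose parameters are the sums of theirs. Doing
this for $i=1,3,5,\dots$ gives the upper bounds.

Now let $g_e$ be strictly concave, so that a line meets its graph at most
twice. As a function of $z$, a sum of $m$ terms of either form has at most $m$
corners, and its graph is covered by $m+1$ lines. In case~(i), these lines
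contain $|\Q_a|+2$ points of the graph of $g_e$, whence $|\Q_a|\le2m$. In
case~(ii), they contain $|\Q_s|+1$ such points over $[0,\Gamma/2]$, and one of
the lines is horizontal because the sum is constant for large $z$. That line
contains at most one of these points, since two would yield a third
intersection by symmetry. Hence $|\Q_s|+1\le2m+1$.
\end{proof}

\section{Example}\label{s:example}

Consider three vertices with EDVWs $1$, $2$ and $5$, and let $g_e(x)=x(8-x)$.
The subset weights are $0,1,2,3,5,6,7,8$. Table~\ref{t:example} lists the
coefficients of the chords and their differences.

\begin{table}[ht]
\centering
\caption{Chords and gadget parameters for the EDVWs $1,2,5$.}
\label{t:example}
\begin{tabular}{lccccccc}
\toprule
$i$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
$(q_i,q_{i+1})$ & $(0,1)$ & $(1,2)$ & $(2,3)$ & $(3,5)$ & $(5,6)$ & $(6,7)$ & $(7,8)$\\
\midrule
$8\alpha_i=\ell_i(8)$ & 56 & 42 & 30 & 15 & 6 & 2 & 0\\
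$8\beta_i=\ell_i(0)$  & 0 & 2 & 6 & 15 & 30 & 42 & 56\\
$8a_i$ & & 14 & 12 & 15 & 9 & 4 & 2\\
$8b_i$ & & 2 & 4 & 9 & 15 & 12 & 14\\
\bottomrule
\end{tabular}
\end{table}

At $x=3$ and $y=5$, for instance, the six asymmetric gadgets cost
\[
\tfrac18\bigl[(9+4+2)\cdot3+(2+4+9)\cdot5\bigr]=15=g_e(3).
\]
Since $(c_1,\dots,c_6)=(2,2,3,3,2,2)$, the symmetric reduction is
\[
w_e(\set)=2\min\{x,y,1\}+2\min\{x,y,2\}+3\min\{x,y,3\}.
\]
Corollary~\ref{cor:half} merges the first two terms and leaves the gadgets
$B(4,6)$ and $B(3,9)$.

\section{Conclusion}\label{s:end}

We derived the graph reducibility theorem of Zhu and Segarra, with both of its
gadget bounds, from the identities~\eqref{e:telescope} and~\eqref{e:mirror}.
The lower bounds in Corollary~\ref{cor:half} apply only to the two gadget types
considered here. They can be exponential in $|e|$ for $g_e(x)=x(\Gamma-x)$,
although a clique with edge weights $\gamma_e(u)\gamma_e(v)$ represents that
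function \citep{zs}. A natural direction for future work is to determine which
concave functions admit exact gadgets of polynomial size for all EDVWs.

\end{document}
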